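\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Completely Uncoupled User Association Algorithms for
Networks with a Hidden State of Low Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study user association in a wireless network whose state is hidden. The
state has a finite controlled part, which responds to the associations, and a
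finite-valued fading part, which does not. Each user observes only its own
rate. Ramakrishnan, Ramaiyan and Naveen showed that, if the state evolves
deterministically, such users can approach the utility of a centralized
controller with complete state knowledge. We show that the governing quantity
is the entropy of the fading. We assume that rates are functions of the state
and the associations, and that the network is irreducible and interdependent
within $D$ slots. The users share a slot count and know $D$ and a bound on the
numbers of users and association vectors. Over $T$ slots, on every instance
that a given code describes in at most $K$ bits, a completely uncoupled
algorithm collects a weighted sum rate within $O(\sqrt{TK})$ of the best
association sequence in hindsight. For stationary ergodic fading of entropy
rate at most $h$ and Lipschitz utilities, not necessarily concave, the loss in
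sum utility is almost surely $O(\sqrt h)$. The exponent $1/2$ is optimal. An
ergodic fading process can be hidden at arbitrarily small cost in all such
networks if and only if its entropy rate is zero. The algorithms are tuned to
$K\ge1$ or $h>0$, and need to know neither the rate functions nor the fading
law. They are not computationally efficient.
\end{abstract}

\section{Introduction}
A wireless user that chooses among several Access Points (APs) often knows
very little about the network. It does not see the choices of other users,
their channels, or the way the APs react to load. An association algorithm is
\emph{completely uncoupled} if each user relies only on its own past choices
and the rates it received. It is natural to ask how much utility is lost by
operating with so little information.

Ramakrishnan, Ramaiyan and Naveen \cite{RRN} raised this question for state
dependent networks. For a hidden state that follows a finite deterministic
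recursion, they found that uncoupled users can approach the optimum of a
centralized controller that knows the state. For ergodic fading, their
algorithm approaches this optimum provided that every user observes the state.
For a hidden independent state, it approaches only the optimum that is
available without state knowledge. These results do not say what it is about a
state that makes observing it unnecessary. They also leave out the following
situations.
\begin{enumerate}
\item Quasi-periodic channels: A quantized sum of finitely many sinusoids has
entropy rate zero, but in general it follows no finite recursion.
\item Slow fading: A finite Markov channel that changes with a small
probability $q$ per slot is random, but its entropy rate is only
$O(q\log(1/q))$.
\item Fading together with a network response: Pay-offs may be delayed, or the
APs may adapt to past associations, while the channel also varies. The hidden
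system is then both controlled and time varying.
\end{enumerate}

In this paper, we treat these situations in one model, under irreducibility
and interdependence assumptions that extend those of \cite{RRN}. The benchmark
is a centralized controller that knows the network and the entire fading
sequence, including its future. The users share a slot count and know two size
bounds, stated in Section~\ref{sec:model}. We prove three results.

First, we let the fading be an arbitrary sequence. If the instance has a
description of $K$ bits, an uncoupled algorithm with frame length $L$ has
regret $O(T/L+L(K+1))$ in weighted sum rate over $T$ slots
(Theorem~\ref{thm:regret}). A suitable $L$ gives $O(\sqrt{TK})$. Second, for
stationary ergodic fading with entropy rate at most $h$, the loss in sum
utility is $O(\sqrt h)$ for Lipschitz utilities (Theorem~\ref{thm:ergodic}).
No mixing condition is needed. Third, the exponent $1/2$ cannot be improved,
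and every ergodic process of positive entropy rate causes a loss in some
network (Theorem~\ref{thm:lower}). Thus the phenomenon found in \cite{RRN}
extends exactly to the ergodic fading processes of zero entropy
(Corollary~\ref{cor:iff}). These results concern information. Our algorithms
use exhaustive search and a table whose existence is proved by random coding.

\textbf{\emph{Related Work:}}
Marden, Young and Pao \cite{MYP} maximized welfare in interdependent static
games with a completely uncoupled rule. Their approach was applied to user
association in \cite{SC}, to utilities of average rates in \cite{RR}, and to
networks with a state in \cite{RRN}, which is the work closest to ours.
Kiremitci, Donmez and Sayin \cite{KDS} give regret bounds for stochastic games
in which the state is observed and the agents broadcast single bits. Gan
\cite{Gan} obtains square-root regret without communication in adversarial
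multiplayer bandits, against a static benchmark.

Centralized scheduling over hidden Markov channels is studied in \cite{LN,KW},
relative to schedulers that also lack the channel state. Learning by a single
agent in an environment with a hidden controlled state is studied in
\cite{EKM,RH}. Arora, Dekel and Tewari \cite{ADT} allow arbitrary rewards, but
assume that the state and its transitions are known.

For one user and no controlled state, the order $\sqrt{TK}$ is known from
bandits with expert advice \cite{ACFS} and from apple tasting \cite{HLL,CM}.
Our square-root lower bounds adapt the apple tasting examples. It is also
classical that a fully observed process is perfectly predictable exactly when
its entropy rate vanishes \cite{FM}. Our contribution is that the square-root
order survives two further obstacles: an unknown, hidden, controlled state,
and the absence of communication between users who each see a single rate.

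We use several known ideas. We predict by weighted vote, as in the halving
algorithm \cite{Lit}, and run a query algorithm against the vote, as in
\cite{Heg}. Hidden states are compared through common suffixes, as in
\cite{Ang}. Lemma~\ref{lem:plan} trades regret against information in the
manner of \cite{FKQR}. Lemma~\ref{lem:guess} combines the spreading of
discontent in \cite{MYP} with the random relay maps of Avestimehr, Diggavi and
Tse \cite{AvDT}. Average rates are steered by Blackwell's method \cite{Bla}.

\textbf{\emph{Paper Outline:}}
Section~\ref{sec:model} gives the model. Section~\ref{sec:arb} treats
arbitrary fading sequences, and Section~\ref{sec:erg} treats utility
maximization under ergodic fading. Section~\ref{sec:ex} contains the lower
bounds. The lemmas are proved in the Appendix.

\section{System Model}
\label{sec:model}
There are $N$ users. User $i$ can associate with the APs in a finite set
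$\cA_i$, and $\cA=\cA_1\times\cdots\times\cA_N$. The association vector in
slot $t=0,1,\ldots$ is $\bm a(t)\in\cA$. The state is a pair $(s(t),\xi(t))$.
The \emph{fading} $\xi(t)$ lies in a finite set $\Xi$. It is unaffected by the
associations and independent of any randomization by the users. The
\emph{controlled state} $s(t)$ lies in a finite set $\cS(\xi(t))$. Rates and
transitions are given by
\begin{align*}
r_i(t)&=f_i(s(t),\xi(t),\bm a(t))\in[0,1],\\
s(t+1)&=g(s(t),\xi(t),\bm a(t)),
\end{align*}
where $g(\cdot,\xi(t),\cdot)$ maps $\cS(\xi(t))\times\cA$ into
$\cS(\xi(t+1))$. In most examples $\cS(\xi)$ does not depend on $\xi$. We fix
an integer $D\ge1$ and assume the following for every $t$. If the fading is
random, the assumptions are to hold almost surely.

\begin{assum}[Irreducibility]
\label{as:irr}
For all $s\in\cS(\xi(t))$ and $s'\in\cS(\xi(t+D))$, some sequence of $D$
association vectors leads from $s$ at time $t$ to $s'$ at time $t+D$.
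\end{assum}

\begin{assum}[Interdependence]
\label{as:int}
Fix a state in $\cS(\xi(t))$, a nonempty proper subset $J$ of the users, and
the associations of the users outside $J$ in slots $t,\ldots,t+D-1$. Then the
list of rates received outside $J$ in these slots is not a constant function
of the associations of $J$.
\end{assum}

\begin{remark}
\label{rem:cases}
Both assumptions persist when $D$ is increased. The deterministic model of
\cite[Sec.~III]{RRN} is a special case. Let $\xi(t)$ be the cyclic class of
its irreducible transition graph that is occupied at time $t$, and let
$\cS(\xi)$ be that class. Then $\xi(t)$ is periodic,
Assumption~\ref{as:irr} holds for large $D$, and the one-slot interdependence
of \cite{RRN} implies Assumption~\ref{as:int}. The ergodic model of
\cite[Sec.~VI]{RRN} is the case $|\cS(\xi)|=1$, $D=1$. If the associations in
that model take effect after a delay of $d$ slots, let $s(t)$ hold the last
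$d$ association vectors and take $D=d+1$.
\end{remark}

\textbf{\emph{Information of the Users:}}
User $i$ knows $\cA_i$, its own objective, the slot number, and its own past
associations and rates. It has a private label, which may be drawn at random.
All users know $D$ and an integer $A\ge\max(N,|\cA|)$. They observe neither
part of the state, and know none of $N$, $f$, $g$, $\cS$, $\Xi$ and the law of
the fading. Constants written $C$, $C_0$ depend only on $A$ and $D$. We write
$|\cdot|$ for the Euclidean norm, and $\log$ is to base $2$.

\textbf{\emph{Average Rate and Utilities:}}
Let $\bar r(T)=\frac1T\sum_{t<T}r(t)$. User $i$ has a continuous utility
$U_i:[0,1]\to\mathbb R$, and $U(x)=\sum_iU_i(x_i)$. Let $\mu$ be a common
nondecreasing modulus of continuity of the $U_i$. The entropy rate of
stationary fading is
\[
h=\lim_{t\to\infty}H(\xi(t)\mid\xi(0),\ldots,\xi(t-1)).
\]

\textbf{\emph{Optimization Framework:}}
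For a weight vector $\theta\in\mathbb R^N$ and the realized fading, define
\[
\sigma_{u,v}(\theta)=\max\sum_{t=u}^{v-1}\theta\cdot r(t).
\]
The maximum is over all initial states in $\cS(\xi(u))$ and all sequences of
association vectors.

\begin{lemma}
\label{lem:region}
Let the fading be stationary and ergodic, and let Assumption~\ref{as:irr}
hold. There is a nonrandom compact convex set $\cR\subseteq[0,1]^N$, with
support function $\sigma(\theta)=\max_{x\in\cR}\theta\cdot x$, such that
almost surely, for every $\eta>0$,
\[
\frac{\sigma_{u,v}(\theta)}{v-u}\to\sigma(\theta)\quad\text{as }v\to\infty,
\]
uniformly over $|\theta|\le1$ and $0\le u\le(1-\eta)v$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:region}.
\end{proof}

We call $\cR$ the \emph{rate region}. Since
$\dist(y,\cR)=\max_{|\theta|\le1}(\theta\cdot y-\sigma(\theta))$, the average
rate over such an interval is at distance $o(1)$ from $\cR$, whatever the
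associations. Hence every scheme, even a centralized one that knows the
future, satisfies almost surely
\begin{equation}
\label{eq:opt}
\limsup_{T\to\infty}U(\bar r(T))\le U^*:=\max_{x\in\cR}U(x).
\end{equation}
We aim to come close to $U^*$ with a completely uncoupled algorithm.

\section{Unknown State: Arbitrary Evolution}
\label{sec:arb}
In this section, the horizon $T$ is finite, the fading is an arbitrary
sequence, and the objective is a weighted sum rate. We first describe how a
centralized controller can exploit a prediction of the network while testing
it (Section~\ref{sec:test}). We then show how uncoupled users can reproduce
this controller (Sections~\ref{sec:alg} and~\ref{sec:optres}).

\subsection{Testing a Prediction}
\label{sec:test}
A \emph{word} is a finite sequence of association vectors, with slots numbered
$1,2,\ldots$. The length of $u$ is $|u|$. A \emph{response} of horizon $n$ is
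a map $F$ that assigns a rate vector to each nonempty word of length at most
$n$. We read $F(u)$ as the rates in the last slot of $u$. Two responses
\emph{agree along} $u$ if they coincide on all nonempty prefixes of $u$.

Fix a \emph{score} $\varphi:[0,1]^N\to[0,1]$. Let $\Psi_F(u)$ be the sum of
$\varphi(F(\cdot))$ over the nonempty prefixes of $u$, and let
$G_F(t)=\max_{|u|=t}\Psi_F(u)$.

\begin{defn}
Words $u,v$ of equal length are \emph{equivalent} under $F$, written
$u\sim v$, if $F(uc)=F(vc)$ for every nonempty word $c$ within the horizon.
The response $F$ is \emph{controllable} if, whenever $|v|=|u|+D\le n$, there
is a word $c$ with $uc\sim v$.
\end{defn}

By Assumption~\ref{as:irr}, the response of the network from any time and
state is controllable.

\begin{lemma}
\label{lem:plan}
Let $Q=A^{2D+1}$. For every response $P$ of horizon $n$ there is a random word
$W\in\cA^n$ such that, for every controllable $F$ of horizon $n$,
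\begin{multline*}
\E[G_F(n)-\Psi_F(W)]\le20D\\
+57DQ\,n\Pr(F\text{ and }P\text{ disagree along }W).
\end{multline*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:plan}.
\end{proof}

Thus either $W$ is nearly optimal, or it has a proportionate chance of
exposing an error in the prediction $P$. There are $|\cA|^n$ words, and $P$
may be wrong on very few of them. The point of the lemma is that its constants
nevertheless do not depend on $n$.

\subsection{User Association Algorithm}
\label{sec:alg}
Each user collects its private data in a finite string, its \emph{tag}, which
includes its label and $\cA_i$. Tags are distinct, and users are ordered by
their tags. The weight vector $\theta$ is a fixed function of the set of tags.
For example, $\theta_i$ may simply be written in the tag of user $i$. We use
the score
\[
\varphi(y)=\frac{\theta\cdot y-\sum_i\min(\theta_i,0)}{\|\theta\|_1},
\]
with $\varphi=0$ if $\theta=0$.

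A \emph{scenario} $\omega$ consists of a network, the tags of its users, an
initial state and a fading sequence $\xi(0),\ldots,\xi(T)$. It must respect
the bound $A$ and satisfy Assumptions~\ref{as:irr} and~\ref{as:int} for
$t\le T-D$. Let $\Omega$ be a countable family of scenarios, with description
lengths $K(\omega)$ such that $\sum_\omega2^{-K(\omega)}\le1$. We call
$p(\omega)=2^{-K(\omega)}$ the \emph{mass} of $\omega$. Scenarios may have
different numbers of users. One may take all scenarios with rational rates,
under any prefix code.

The \emph{view} of a user is its tag together with its associations and rates
so far. The \emph{history} is the set of the views of all users. For a history
$H$, let $\Omega(H)$ be the set of scenarios with the tags of $H$ in which the
associations recorded in $H$ produce the rates recorded in $H$.

If $\Omega(H)\neq\emptyset$, define a response $P_H$ by induction on the
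length of words. Given a word $u$ and $a\in\cA$, consider the scenarios of
$\Omega(H)$ whose response after $H$ agrees with $P_H$ along $u$. Group them
by their rate vector in the last slot of $ua$, and let $P_H(ua)$ be the rate
vector of a group of largest mass. Here and below, ties are broken by a fixed
rule.

Time is divided into frames of $L>D$ slots, and we set $n=L-D$. The algorithm
contains a fixed \emph{table} with two kinds of entries:
\begin{enumerate}
\item a \emph{plan} $W(H)\in\cA^n$, for each possible history $H$ at the start
of a frame;
\item a \emph{signature} $Z(o)\in\cA_i^D$, for each possible view $o$ at a
time $n$ slots into a frame, where $\cA_i$ is read from the tag in $o$.
\end{enumerate}

\begin{algorithm}[t]
\caption{\textbf{: User Association Algorithm (user $i$)}}
\label{alg:one}
\begin{algorithmic}
\For{each frame $b=0,1,\ldots,\lfloor T/L\rfloor-1$}
\State \textbf{Guess:} Consider the scenarios in whose run some user now has
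the same view as $i$. Group them by their current history. Let $\hat H$ be the
history of a group of largest mass.
\State \textbf{Plan:} For $n$ slots, play the component of $W(\hat H)$ that
belongs to the tag of $i$.
\State \textbf{Sign:} For $D$ slots, play $Z(o)$, where $o$ is the view of $i$
at the end of the plan.
\EndFor
\end{algorithmic}
\end{algorithm}

The users follow Algorithm~\ref{alg:one}. The \emph{run} of a scenario is what
happens in it when all its users follow the algorithm. This is not circular,
because the guesses in frame $b$ involve only the runs before frame $b$. A
user plays a default AP in a final incomplete frame, and also if its view
occurs in no run.

A signature is a hash of everything that a user has seen. If two scenarios
differ in the views of some users, those users sign independently in the two
scenarios. By interdependence, the difference then tends to spread to further
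users, until everyone can tell the scenarios apart.

\subsection{Optimality Results}
\label{sec:optres}
To find a good table, we draw all entries independently. The plan $W(H)$ has
the law given by Lemma~\ref{lem:plan} for $P_H$, and signatures are uniform.

\begin{lemma}
\label{lem:guess}
Fix $\omega\in\Omega$, a user $i$ of $\omega$ and $\lambda>0$. With
probability at least $1-e^{-\lambda}$ over the table, the guess of $i$ differs
from the true history in at most $2A^{D+1}(K(\omega)+\ln A+\lambda)$ frames of
the run of $\omega$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:guess}.
\end{proof}

\begin{theorem}
\label{thm:regret}
There is a constant $C_0\ge1$, polynomial in $A^D$, with the following
property. For every $T$, every $L>D$ and every family $(\Omega,K)$ as above,
there is a table for which Algorithm~\ref{alg:one} satisfies, in every
scenario $\omega\in\Omega$,
\[
\sigma_{0,T}(\theta)-\sum_{t<T}\theta\cdot r(t)
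\le C_0\|\theta\|_1\Big(\frac TL+L\,(K(\omega)+1)\Big).
\]
\end{theorem}
\begin{proof}
Fix $\omega$ and write $K=K(\omega)$. Let $\E_b$ denote expectation given the
table entries of the frames before $b$. These entries determine the true
history $H_b$ at the start of frame $b$, the true response $F_b$ for the next
$n$ slots, and all the guesses. Call the frame \emph{coordinated} if every
user guesses $H_b$. In that case the users play $W_b=W(H_b)$, and we set
\[
X_b=\frac{G_{F_b}(n)-\Psi_{F_b}(W_b)}{L}\in[0,1].
\]
We also let $I_b$ indicate that $F_b$ and $P_{H_b}$ disagree along $W_b$. In
the other frames, set $X_b=I_b=0$. Lemma~\ref{lem:plan} gives
\begin{equation}
\label{eq:frame}
\E_bX_b\le20D/L+57DQ\,\E_bI_b .
\end{equation}

Suppose that $I_b=1$. At the first disagreement, $\omega$ lies in a group
other than the chosen group of largest mass. Hence
$p(\Omega(H_{b+1}))\le p(\Omega(H_b))/2$. The sets $\Omega(H_b)$ decrease and
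contain $\omega$, so $\sum_bI_b\le K$.

A random variable $X\in[0,1]$ satisfies $\E e^X\le e^{2\E X}$ and
$\E e^{-X}\le e^{-\E X/2}$. We apply these bounds conditionally, frame by
frame, and use Markov's inequality. With probability at least
$1-2e^{-\lambda}$,
\[
\sum_bX_b\le2\sum_b\E_bX_b+\lambda,\qquad
\sum_b\E_bI_b\le2(K+\lambda).
\]
On this event, \eqref{eq:frame} yields
\begin{equation}
\label{eq:sumX}
L\sum_bX_b\le40D\,\frac TL+229DQ\,L(K+\lambda).
\end{equation}

Consider a trajectory that attains $\sigma_{0,T}(\theta)$. By
Assumption~\ref{as:irr}, it can be joined from the true state in $D$ slots. So
its score is at most $G_{F_b}(n)+D$ in the first $n$ slots of frame $b$, and
at most $D$ in the rest of the frame. If $B'$ frames are not coordinated, the
regret is therefore at most
\[
\|\theta\|_1\Big(2D\,\frac TL+L\sum_bX_b+L(B'+1)\Big).
\]
Take $\lambda=K+\ln(2A+4)$, and apply \eqref{eq:sumX} and
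Lemma~\ref{lem:guess} for each user. The stated bound then fails for $\omega$
with probability at most $(A+2)e^{-\lambda}\le p(\omega)/2$. These
probabilities sum to at most $1/2$ over $\Omega$, so some table works for all
scenarios at once.
\end{proof}

\begin{remark}
Once the table is fixed, Algorithm~\ref{alg:one} is deterministic and uses no
shared randomness. Given $K\ge1$, the choice $L=\lceil\sqrt{T/K}\rceil$ gives
regret $O(\sqrt{TK})$ on all scenarios with $K(\omega)\le K$. (If this $L$ is
at most $D$, such a bound is trivial.) Fix the tags and a network with
rational rates. Under a natural code, the deterministic model of \cite{RRN}
has $K=O(1)$ and hence regret $O(\sqrt T)$. A fading sequence with $m\ge1$
changes has $K=O(m\log T)$.
\end{remark}

\section{Unknown State: Ergodic Evolution}
\label{sec:erg}
We now let the fading be stationary and ergodic, and return to the objective
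\eqref{eq:opt}. We run Algorithm~\ref{alg:one} in epochs with varying weights.
A few epochs measure the rate region. The others steer the average rate to a
target point.

\subsection{Utility Maximization Algorithm}
Fix $L>D$ and put
\[
\epsilon=1/L,\qquad c=3C_0\sqrt A,\qquad\rho=(c\sqrt A+2A)\epsilon .
\]
Epoch $k=1,2,\ldots$ has $n_k=L\lceil(1+\epsilon^2)^k\rceil$ slots. It starts
at time $t_k=\sum_{j<k}n_j$, so that $n_k/t_k\to\epsilon^2$. During epoch $k$,
users round their rates down to multiples of $1/k$. Let $y_k$ be the vector of
their average rounded rates in that epoch.

Each user draws an infinite sequence of fair bits as its label. Its tag in
epoch $k$ consists of the first $k$ of these bits, the set $\cA_i$, its own
averages $y_{1,i},\ldots,y_{k-1,i}$, and the values
$\tilde U_i(x)=\epsilon\lfloor U_i(x)/\epsilon\rfloor$ for
$x\in\{0,\epsilon,\ldots,1\}$. Write $\tilde U(x)=\sum_i\tilde U_i(x_i)$ on
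the grid $\Gamma=\{0,\epsilon,\ldots,1\}^N$.

The weight vector $\theta_k$ is the following function of the tags of epoch
$k$. No user needs to know its value, since it enters
Algorithm~\ref{alg:one} only through the guessed history.
\begin{enumerate}
\item \emph{Survey.} In the epochs with $L\mid k$, the vector $\theta_k$
cycles through $\{-1,-1+\epsilon,\ldots,1\}^N$. Let $\hat\cR_k$ be the convex
hull of the latest results $y_j$, $j<k$, one for each of these vectors.
\item \emph{Target.} Let $x'_k$ maximize $\tilde U$ over the points of
$\Gamma$ within distance $2\rho$ of $\hat\cR_k$. Set $x_k=x_{k-1}$ if
$\dist(x_{k-1},\hat\cR_k)\le4\rho$ and $\tilde U(x_{k-1})\ge\tilde U(x'_k)$.
Otherwise set $x_k=x'_k$. Until the first survey cycle is complete, $x_k=0$.
\item \emph{Tracking.} In the epochs with $L\nmid k$, set
$\theta_k=x_k-\bar y_k$. Here $\bar y_k$ is the average of the $y_j$ over the
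earlier tracking epochs, weighted by their lengths, and $\bar y_1=0$.
\end{enumerate}

Let $\Omega_k$ consist of all scenarios of horizon $n_k$ with rational rates
and tags of the above form. We describe the network, initial state and tags by
a natural prefix code. To the fading sequence we give the description length
\begin{equation}
\label{eq:code}
-\log\sum_{j\ge1}2^{-j}\nu_j(\xi(0),\ldots,\xi(n_k)).
\end{equation}
Here $\nu_1,\nu_2,\ldots$ enumerate the Markov measures of finite order on
$\Xi$ with positive rational transition probabilities and a uniform initial
block.

\begin{algorithm}[t]
\caption{\textbf{: Utility Maximization Algorithm (user $i$)}}
\label{alg:two}
\begin{algorithmic}
\For{each epoch $k=1,2,\ldots$}
\State Draw one more label bit and form the tag.
\State Run Algorithm~\ref{alg:one} afresh for $n_k$ slots on the rounded
rates, with the table that Theorem~\ref{thm:regret} gives for $\Omega_k$.
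\State Store $y_{k,i}$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Optimality Results}
In the next two lemmas, the users follow Algorithm~\ref{alg:two},
Assumptions~\ref{as:irr} and~\ref{as:int} hold, and $h\le L^{-2}$.

\begin{lemma}
\label{lem:epoch}
Almost surely, for all large $k$,
\[
\dist(y_k,\cR)\le\epsilon,\qquad
\theta_k\cdot y_k\ge\sigma(\theta_k)-c\,\epsilon|\theta_k| .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:epoch}.
\end{proof}

\begin{lemma}
\label{lem:target}
Almost surely, the targets $x_k$ are eventually equal to a point $x$ with
$\dist(x,\cR)\le5\rho$ and $U(x)\ge U^*-N(\epsilon+\mu(\epsilon))$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:target}.
\end{proof}

\begin{theorem}
\label{thm:ergodic}
Let Assumptions~\ref{as:irr} and~\ref{as:int} hold, let $L>D$, and let the
fading be stationary and ergodic with entropy rate $h\le L^{-2}$. For all
continuous utilities, Algorithm~\ref{alg:two} satisfies almost surely
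\[
\liminf_{T\to\infty}U(\bar r(T))\ge U^*-N\Big(\frac1L+2\mu\big(C/L\big)\Big).
\]
The same bound holds for $\sum_iU_i(\liminf_T\bar r_i(T))$, which is the
objective used in \cite{RRN}.
\end{theorem}
\begin{proof}
Let $x$ be the final target and $e_k=|\bar y_k-x|$. In a survey epoch, $e_k$
does not change. In a tracking epoch,
$\bar y_{k+1}=(1-\gamma_k)\bar y_k+\gamma_ky_k$, where $\gamma_k$ is $n_k$
divided by the total length of the tracking epochs up to and including $k$.

Since $(1+\epsilon^2)^L<2$, a late survey epoch is at most twice as long as
each of the $L-1$ epochs before it. So the time spent on surveys is at most
$4\epsilon$ times the time spent on tracking, plus a constant. It follows that
$\liminf\gamma_k>0$ and $\limsup\gamma_k\le3\epsilon^2$.

In a late tracking epoch, $\theta_k=x-\bar y_k$. Lemmas~\ref{lem:epoch}
and~\ref{lem:target} and the inequality $c\epsilon\le\rho$ give
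\[
(\bar y_k-x)\cdot(y_k-x)=\theta_k\cdot(x-y_k)\le6\rho\,e_k .
\]
Expanding the square and then using convexity, we get
\begin{align*}
e_{k+1}^2&\le\big((1-\gamma_k)e_k+6\gamma_k\rho\big)^2+\gamma_k^2N\\
&\le(1-\gamma_k)e_k^2+\gamma_k(36\rho^2+\gamma_kN).
\end{align*}
Hence $\limsup e_k^2\le36\rho^2+3N\epsilon^2$.

Let $T$ lie in epoch $k$. The survey epochs and the current epoch make up a
fraction at most $4\epsilon+\epsilon^2+o(1)$ of the first $T$ slots, and the
average rounding error is $o(1)$. So $|\bar r(T)-x|\le C\epsilon$ for all
large $T$, for some $C\ge1$. Both assertions now follow from
Lemma~\ref{lem:target}.
\end{proof}

For Lipschitz utilities and small $h>0$, the choice
$L=\lfloor h^{-1/2}\rfloor$ gives a loss of $O(\sqrt h)$. An upper bound on
the entropy rate can be used in place of $h$. If $h=0$, every $L>D$ is
allowed, and the loss tends to zero as $L\to\infty$.

\section{Examples and Lower Bounds}
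\label{sec:ex}
We consider two users who choose from the same set of at least two APs. There
is no controlled state, $U_i(x)=x$, and
\begin{equation}
\label{eq:example}
r_1=\frac{\psi(a_1,\xi)+\one\{a_1\neq a_2\}}2,\qquad
r_2=\one\{a_1\neq a_2\},
\end{equation}
where $\psi$ takes values in $[0,1]$. Both assumptions hold with $D=1$. A
controller that sees the current fading attains $U^*$.

The \emph{probing network} is the case with $\Xi=\{0,1\}$ and two APs: a
steady AP with $\psi=1/2$, and a fading AP with $\psi=\xi$. Its rates reveal
$\xi$ only when user $1$ \emph{probes}, that is, chooses the fading AP. A slot
loses at least $1/4$ in sum rate if user $1$ probes when $\xi=0$, or fails to
probe when $\xi=1$.

\begin{theorem}
\label{thm:lower}
The following hold even for centralized schemes that know the network and
observe all past rates.
\begin{enumerate}
\item For every stationary ergodic fading process with $h>0$, there are a
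network \eqref{eq:example} and $\delta>0$ such that every scheme has
$\E\liminf_TU(\bar r(T))\le U^*-\delta$.
\item Let $m\ge2$ be even, and drive the probing network by the stationary
Markov chain that changes state with probability $m^{-2}$. Every scheme has
$\E\liminf_TU(\bar r(T))\le U^*-1/(64m)$. Here $1/m\sim\sqrt{h/\log(1/h)}$ as
$m\to\infty$.
\item Let $k,m$ be positive integers with $k\ge\log m$, and put $T=2km^2$ and
$K=3k$. There is a family of at most $2^K$ fading sequences for the probing
network such that every deterministic scheme has sum rate regret at least
$\sqrt{TK}/10$ on one of them.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let the APs be the elements of $\Xi$, and let $\psi=\one\{a_1=\xi\}$. Then
$U^*=2$. The choice $a_1(t)$ is a function of the past fading and of
independent randomness, so $H(\xi(t)\mid a_1(t))\ge h$. By Fano's inequality,
$q_t=\Pr(a_1(t)\neq\xi(t))$ satisfies $H_2(q_t)+q_t\log|\Xi|\ge h$, where
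$H_2$ is the binary entropy. So $q_t$ is bounded away from zero. Slot $t$
loses at least $q_t/2$ in expectation, and Fatou's lemma completes the proof.

2) Divide time into windows of $m$ slots. With probability $1/2$, a window
starts with $\xi=0$. In this case, condition on the fading so far and on the
randomness of the scheme. Consider what the scheme would do if $\xi$ stayed at
$0$ throughout the window.

If it would probe, it loses at least $1/4$ with probability at least
$(1-m^{-2})^m\ge1/2$. If it would not, it learns nothing in the window, and so
does not probe there for any fading. With probability at least
$\frac m2\cdot m^{-2}\cdot\frac12$, the fading changes exactly once in the
window, at one of the first $m/2$ transitions. The loss is then at least
$m/8$. In both cases the conditional expected loss is at least $1/32$. Thus
each window loses at least $1/64$ in expectation, and Fatou's lemma applies.
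Finally, $h=H_2(m^{-2})\sim2m^{-2}\log m$.

3) Divide the horizon into $m$ groups, each made of $2k$ blocks of $m$ slots.
Take the sequences that are constant on each block and vanish outside one
group. There are at most $m4^k\le2^K$ of them. Run the scheme on the zero
sequence. If it probes in more than $k$ blocks of every group, its regret is
at least $km/4$. Otherwise, some group has $k$ blocks without a probe. Set
$\xi=1$ on these blocks. The scheme behaves as before, and its regret is again
at least $km/4$. This exceeds $\sqrt{TK}/10=\sqrt6\,km/10$.
\end{proof}

Theorem~\ref{thm:ergodic} and the first part of Theorem~\ref{thm:lower} give
the following characterization.

\begin{corollary}
\label{cor:iff}
For a finite-valued stationary ergodic fading process, the following are
equivalent.
\begin{enumerate}
\item Its entropy rate is zero.
\item For every network that it drives under Assumptions~\ref{as:irr}
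and~\ref{as:int}, all continuous utilities and every $\delta>0$, some
completely uncoupled algorithm that does not observe the state achieves
$\liminf_TU(\bar r(T))\ge U^*-\delta$ almost surely.
\end{enumerate}
\end{corollary}

\section{Conclusion}
We have compared completely uncoupled users, who see only their own rates,
with a centralized controller that knows the whole state sequence. In
irreducible and interdependent networks with Lipschitz utilities, the gap is
at most of order $\sqrt h$, where $h$ is the entropy rate of the fading. It
vanishes for all such networks exactly when $h=0$.

Several questions remain. The upper and lower bounds for ergodic fading differ
by a factor $\sqrt{\log(1/h)}$. The frame length is tuned to a bound on $h$ or
$K$, and we have not given a single algorithm that is exactly optimal for all
processes of zero entropy. Noise in the rates must be counted as part of the
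fading, and so adds to $h$. Finally, it would be useful to find efficient
versions of the algorithms for structured networks.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:region}}
\label{app:region}
Splitting a trajectory at time $u$ shows that $\sigma_{u,v}(\theta)$ is
subadditive. Two trajectories can be joined in $D$ slots by
Assumption~\ref{as:irr}, and $\theta\cdot r$ varies by at most $\|\theta\|_1$.
Hence
\begin{equation}
\label{eq:add}
0\le\sigma_{0,u}(\theta)+\sigma_{u,v}(\theta)-\sigma_{0,v}(\theta)
\le D\|\theta\|_1 .
\end{equation}
The quantity $\sigma_{u,v}(\theta)$ is a bounded function of
$\xi(u),\ldots,\xi(v)$. By Kingman's subadditive ergodic theorem \cite{Kin},
$\sigma_{0,t}(\theta)/t$ converges almost surely to a constant
$\sigma(\theta)$, for every rational $\theta$. These functions of $\theta$ are
support functions of subsets of $[0,1]^N$, and so are $\sqrt N$-Lipschitz. The
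convergence therefore extends to all $\theta$, uniformly on $|\theta|\le1$,
and the limit is the support function of a compact convex
$\cR\subseteq[0,1]^N$. By \eqref{eq:add},
$\sigma_{u,v}(\theta)=(v-u)\sigma(\theta)+o(v)$, uniformly over $u\le v$ and
$|\theta|\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:plan}}
\label{app:plan}
We run a dynamic program on $P$ that rests on only $O(n)$ words, called tests.
We show that all these words are nearly optimal unless many of them expose an
error in $P$. We then play tests chosen at random.

\emph{Step 1: Controllable responses.}
Let $F$ be controllable and write $G=G_F$. For $|u|=t\le\tau$, let $V_\tau(u)$
be the largest score obtainable in slots $t+1,\ldots,\tau$ after $u$. If
$|u'|=t$, then
\begin{equation}
\label{eq:span}
|V_\tau(u)-V_\tau(u')|\le D .
\end{equation}
This is clear if $\tau-t\le D$. Otherwise, extend $u$ by the first $D$ letters
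of an optimal continuation. The resulting word is equivalent to some $u'c$,
after which the rest of that continuation can be followed.

Since $G(\tau)=\max_{|u'|=t}(\Psi_F(u')+V_\tau(u'))$, we obtain
\begin{equation}
\label{eq:split}
|G(\tau)-G(t)-V_\tau(u)|\le D .
\end{equation}
Now let $t\le\tau\le\ell$, and take a continuation of $u$ that attains
$V_\ell(u)$. Let $u''$ be the word that it has reached at length $\tau$. Its
score in slots $t+1,\ldots,\tau$ is
\begin{equation}
\label{eq:segment}
V_\ell(u)-V_\ell(u'')\ge G(\tau)-G(t)-2D,
\end{equation}
by two applications of \eqref{eq:split}.

\emph{Step 2: The search.}
Let $P$ have horizon $m\le n$. The search proceeds through \emph{levels}
$\ell=1,\ldots,m$. Level $\ell$ starts from a \emph{baseline} word $\beta$ of
length $\ell-1$. For $0\le t\le\ell$, let $\cB_t$ be the set of words of
length $t$ whose first $\max(t-D,0)$ letters are those of $\beta$. Then
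$|\cB_t|\le A^D$. Under any controllable response,
\begin{equation}
\label{eq:cover}
\text{each word of length $t$ is equivalent to one in $\cB_t$.}
\end{equation}

We assign to each $v\in\cB_t$ a continuation $w(v)$ of length $\ell-t$. It is
empty for $t=\ell$. The \emph{stages} $t=\ell-1,\ldots,0$ are then carried out
in this order. For each triple $(v,a,v')\in\cB_t\times\cA\times\cB_{t+1}$,
compare the rates that $P$ gives along $v\,a\,w(v')$ and along $v'w(v')$ in
slots $t+2,\ldots,\ell$.
\begin{itemize}
\item If they coincide, the triple is \emph{matched}, and its \emph{test} is
the word $v\,a\,w(v')$.
\item Otherwise, its test is the prefix of $v\,a\,w(v')$ that ends with the
first slot in which they differ.
\end{itemize}
After all tests of stage $t$ are produced, set $w(v)=a\,w(v')$ for a matched
triple $(v,a,v')$ that maximizes $\Psi_P(v\,a\,w(v'))$. Thus $v\,w(v)$ is
itself a test. The continuation of the empty word is the baseline of the next
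level.

During level $\ell$, the \emph{record} is the list of all tests of level
$\ell-1$ and of those of level $\ell$ produced so far, with multiplicity.
Level $0$ has no tests. The record has at most $2Qn$ entries. A response
\emph{fails} a test if it disagrees with $P$ along it. It \emph{explains} a
list of tests if it is controllable and fails none of them. We stop the search
as soon as no response explains the record, and say that it is \emph{refuted}.
If this never happens, the search is \emph{complete} after level $m$.

\emph{Step 3: The search is correct for an explaining response.}
Suppose that $\hat F$ explains the tests of stages $t,\ldots,\ell-1$ of level
$\ell$. We claim that every $v\in\cB_t$ has a matched triple, and that $w(v)$
is an optimal continuation under $\hat F$. In particular, the search is well
defined until it stops.

We use downward induction on $t$. Let $a$ begin an optimal continuation of
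$v$, and choose $v'\in\cB_{t+1}$ with $v'\sim va$, by \eqref{eq:cover}. Under
$\hat F$, the two compared words have the same rates from slot $t+2$ on. Also,
$P$ agrees with $\hat F$ along the test of $(v,a,v')$, and along $v'w(v')$ if
$t+1<\ell$. So no difference can be found, and the triple is matched. By
induction, $a\,w(v')$ is optimal. The test of any matched triple has full
length, and $P$ scores it as $\hat F$ does. Hence the selected continuation is
optimal as well.

\emph{Step 4: Tests are cheap.}
Let $z$ be the test of $(v,a,v')$ at stage $t$, and let $\tau=|z|$. If
$\hat F$ explains the record just before $z$ is produced, then
\begin{equation}
\label{eq:cheap}
\Psi_P(z)\ge G_{\hat F}(\tau)-7D .
\end{equation}
To see this, write $G=G_{\hat F}$ and $t_0=\max(t-D,0)$. Up to slot $t_0$, the
word $z$ follows $\beta$. By Step~3, $\beta$ is optimal under $\hat F$, and
$P$ agrees with $\hat F$ along it. By \eqref{eq:segment}, these slots score at
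least $G(t_0)-2D$. The increments of $G$ lie in $[0,1]$, so this proves
\eqref{eq:cheap} if $\tau=t+1$.

If $\tau\ge t+2$, the rates that $P$ gives along $z$ in slots
$t+2,\ldots,\tau-1$ are those along $v'w(v')$. By Step~3 and
\eqref{eq:segment}, they score at least $G(\tau-1)-G(t+1)-2D$. The total is at
least $G(\tau)-1-(D+1)-4D$, which gives \eqref{eq:cheap}.

\emph{Step 5: Each failed test hides only a bounded gain.}
Let $\hat F$ explain all tests of a finished level $j$. Let $F$ be
controllable and fail at most $e$ of them. Then, for $\tau\le j$,
\begin{equation}
\label{eq:robust}
G_F(\tau)\le G_{\hat F}(\tau)+D+4De .
\end{equation}
Take any word $u=a_1\cdots a_\tau$, with prefixes $u_t$. By \eqref{eq:cover}
at level $j$, choose $v_t\in\cB_t$ with $v_t\sim u_t$ under $F$. Then
$v_ta_{t+1}\sim v_{t+1}$ under $F$, and $F(v_ta_{t+1})=F(u_{t+1})$. Let
$\hat V$ be the function $V_j$ of $\hat F$.

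Call $t<\tau$ \emph{good} if $F$ fails no test of stages $t$ and $t+1$. At
most $2e$ values of $t$ are not good. If $t$ is good, the argument of Step~3,
applied to $F$, shows that $(v_t,a_{t+1},v_{t+1})$ is matched. The responses
$F$, $P$ and $\hat F$ all agree along its test. Therefore
\[
\hat V(v_t)\ge\varphi(F(u_{t+1}))+\hat V(v_{t+1}).
\]
For any $t$, \eqref{eq:span} gives
$\hat V(v_t)\ge\hat V(v_ta_{t+1})\ge\hat V(v_{t+1})-D$. So the displayed
inequality never fails by more than $D+1\le2D$. Summing over $t$ yields
\[
\Psi_F(u)\le G_{\hat F}(j)-\hat V(v_\tau)+4De,
\]
and \eqref{eq:robust} follows from \eqref{eq:split}.

\emph{Step 6: The final record.}
Let the search stop at level $\ell$, and let a controllable $F$ fail $e$
entries of the final record. Every entry $z$ satisfies
\begin{equation}
\label{eq:piece}
G_F(|z|)-\Psi_P(z)\le9D+4De .
\end{equation}
Indeed, if $z$ has level $\ell$, let $\hat F$ explain the record just before
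$z$. If $z$ has level $\ell-1$, let $\hat F$ explain the record at the end of
that level. In both cases \eqref{eq:cheap} applies, and \eqref{eq:robust}
applies with $j=\ell-1$ (trivially if $\ell=1$). If $|z|=\ell$, we use in
addition $G_F(\ell)\le G_F(\ell-1)+1$.

\emph{Step 7: The random word.}
We build $W$ from \emph{pieces}. Let $u$ be the word built so far, with
$|u|<n$. Run the search on the response $P(u\,\cdot)$ of horizon $m=n-|u|$.
\begin{itemize}
\item If the search is refuted, append a uniformly chosen entry of the final
record.
\item If it is complete, do the same with probability $1/2$. Otherwise append
the continuation of the empty word at level $m$. This is also an entry of the
record, and it finishes $W$.
\end{itemize}
Pieces are nonempty, so the construction ends. The expected number of complete
searches is at most $2$.

Fix a controllable $F$. Each response $F(u\,\cdot)$ is controllable as well.
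For the $j$th piece, let $e_j$ be the number of entries of the record that
$F(u\,\cdot)$ fails. Let $q_j$ be the probability, given the earlier pieces,
that it fails the appended entry. Then $q_j\ge e_j/(4Qn)$. Let $\chi_j$
indicate a complete search. If $\chi_j=0$, then $e_j\ge1$, because no
controllable response explains the record. Hence
\[
\kappa_j:=10D+4De_j\le10D\chi_j+14De_j\le10D\chi_j+56DQn\,q_j .
\]

If $F$ and $P$ agree along $W$, then \eqref{eq:split} and \eqref{eq:piece},
applied to each piece, give $G_F(n)-\Psi_F(W)\le\sum_j\kappa_j$. Otherwise
this difference is at most $n$. Let $q$ be the probability that they disagree
along $W$. Let $Y_j$ indicate that a $j$th piece exists and that they agree
along all earlier pieces. Then $\E\sum_jY_jq_j=q$, and so
\begin{align*}
\E[G_F(n)-\Psi_F(W)]&\le nq+\E\sum_jY_j\kappa_j\\
&\le20D+(56DQ+1)\,nq .
\end{align*}
This proves the lemma. \qed

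\subsection{Proof of Lemma~\ref{lem:guess}}
\label{app:guess}
Compare the runs of $\omega$ and $\omega'\in\Omega$ at the start of frame $b$.
Let $\Omega_b$ be the set of those $\omega'$ whose history contains the view
that user $i$ has in $\omega$. For $\omega'\in\Omega_b$, let $m_b(\omega')$ be
the number of views common to the two histories. For other $\omega'$, let
$m_b(\omega')=0$. Views that differ once differ forever, so $m_b(\omega')$ is
nonincreasing in $b$. Define
\[
\Phi_b=\sum_{\omega'}p(\omega')\,m_b(\omega').
\]
Then $p(\omega)\le\Phi_b\le A\,p(\Omega_b)\le A$.

Condition on the table entries of the frames before $b$. Let
$\omega'\in\Omega_b$ have a history different from that of $\omega$. We claim
that $m_{b+1}(\omega')<m_b(\omega')$ with probability at least $A^{-D}$.

Condition also on the plans of frame $b$, and consider the moment just before
the signatures. If the view of $i$ is no longer common, the claim holds.
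Otherwise there is a common view, and the two histories still differ. So in
one of the two scenarios, the set $J$ of users whose views are not common is
nonempty and proper.

The signatures of $J$ are distinct table entries, and none of them is used in
the other scenario. Condition on all signatures used in the other scenario.
This fixes the rates there. It also fixes the associations of the users
outside $J$, since their views are common. By Assumption~\ref{as:int}, some
joint signature of $J$ gives one of these users rates that differ from its
rates in the other scenario. There are at most $A^D$ joint signatures, all
equally likely. This proves the claim.

Suppose that $i$ guesses wrongly in frame $b$. Then the scenarios of
$\Omega_b$ with a history different from that of $\omega$ have mass at least
$p(\Omega_b)/2\ge\Phi_b/(2A)$. With $\alpha=1/(2A^{D+1})$, the claim gives
\[
\E_b\Phi_{b+1}\le(1-\alpha)\Phi_b\le e^{-\alpha}\Phi_b .
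\]
Let $R_b$ count the wrong guesses of $i$ before frame $b$. Then
$\Phi_be^{\alpha R_b}$ is a supermartingale that starts at a value at most
$A$. By Markov's inequality, the final count $R$ satisfies
$2^{-K(\omega)}e^{\alpha R}\le Ae^\lambda$ with probability at least
$1-e^{-\lambda}$. Taking logarithms proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:epoch}}
\label{app:epoch}
Almost surely the labels are distinct. So for large $k$ the tags are distinct,
and their order no longer changes. Each $f_i$ takes finitely many values, and
for large $k$ rounding keeps these values distinct. Assumption~\ref{as:int}
then holds for the rounded network. Thus epoch $k$ is the run of a scenario
$\omega_k\in\Omega_k$.

The network, initial state and tags of $\omega_k$ are described by $o(n_k)$
bits, since their size is polynomial in $k$. Because $n_k/t_k\to\epsilon^2>0$,
the ergodic theorem shows that the frequency of each finite block of fading
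within epoch $k$ converges to its probability. So, for each $j$, the length
\eqref{eq:code} divided by $n_k$ is asymptotically at most the cross entropy
rate of the fading with respect to $\nu_j$. The infimum of these rates over
the measures of order $d$ is $H(\xi(d)\mid\xi(0),\ldots,\xi(d-1))$, which
tends to $h$. Hence $\limsup_kK(\omega_k)/n_k\le h\le\epsilon^2$.

By Theorem~\ref{thm:regret}, the regret per slot in epoch $k$ is at most
$C_0\sqrt A\,|\theta_k|(2\epsilon+o(1))$. By Lemma~\ref{lem:region}, and since
rounding changes each rate by at most $1/k$, the benchmark per slot is
$\sigma(\theta_k)+o(1)|\theta_k|$. This gives the second inequality. The first
follows from the observation after Lemma~\ref{lem:region}. \qed

\subsection{Proof of Lemma~\ref{lem:target}}
\label{app:target}
Once the order of the users is fixed, all later epochs compute the same
sequence of targets from their tags. We consider this sequence.

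For large $k$, Lemma~\ref{lem:epoch} applies to all the surveys that define
$\hat\cR_k$. By convexity, every point of $\hat\cR_k$ is then within
$\epsilon$ of $\cR$. Conversely, given a unit vector $u$, choose a survey
vector $\theta$ with $|u-\theta|\le\sqrt N\epsilon$. We have
$|\theta|\le\sqrt N$, so its result $y\in\hat\cR_k$ satisfies
\[
u\cdot y\ge\sigma(\theta)-c\sqrt N\epsilon-N\epsilon\ge\sigma(u)-\rho .
\]
Hence the Hausdorff distance between $\hat\cR_k$ and $\cR$ is at most $\rho$
for all $k$ from some $k_0$ on.

A target adopted after $k_0$ is within $3\rho$ of $\cR$, and therefore within
$4\rho$ of every later $\hat\cR_k$. Each subsequent change of target thus
strictly increases $\tilde U$. Since $\Gamma$ is finite, the target is
eventually a fixed point $x$. By the update rule, $\dist(x,\cR)\le5\rho$, and
$\tilde U(x)\ge\tilde U(x'_k)$ for large $k$.

Let $x^*$ maximize $U$ on $\cR$, and let $x^\circ$ be a nearest point of
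$\Gamma$. Then $\dist(x^\circ,\hat\cR_k)\le\sqrt N\epsilon+\rho\le2\rho$, so
$\tilde U(x'_k)\ge\tilde U(x^\circ)$. Therefore
\[
U(x)\ge\tilde U(x^\circ)\ge U(x^\circ)-N\epsilon
\ge U^*-N(\epsilon+\mu(\epsilon)).
\]
This proves the lemma. \qed

\end{document}
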